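# Control Envelope Lower Bounds for Time-Triggered Games in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabra, Laurent, Mitsch and Platzer represent control envelopes of hybrid games by inductive subvalue maps. Optimal maps exist in differential game logic, and their synthesis framework computes sound quantifier-free maps. This paper shows that quantifier-free synthesis cannot guarantee any fixed fraction of the optimum. The failure occurs in their Infinite Track benchmark, a planar vehicle with four constant velocities, once its track is changed. On an explicit open 14-gon, the vehicle wins from almost every position, yet every quantifier-free envelope is empty, even with arbitrary continuous functions as terms. If one velocity is also tilted, and obstacles may be segments and points, then winning on one fixed track is $\Pi^0_1$-complete. For this tilted vehicle, no terminating algorithm guarantees a fixed fraction of the winning area, even on tracks that have a nearly optimal semilinear envelope. The lower bounds use tracks whose cross-sections are tuned exactly to the controller's latency. For the original velocities and axis-parallel walls, the optimal envelope is quantifier-free and the winning region is computable in polynomial time.

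## 1 Introduction

A control envelope tells a controller which actions keep it able to meet its specification. Kabra et al. [1] give envelopes a compositional form, the *inductive subvalue map*, for all games of differential game logic (dGL) [2]. They construct an optimal map whose subvalues are dGL formulas. They also give a sound framework for synthesizing maps whose subvalues are quantifier-free real arithmetic, which can be checked at runtime. The framework takes an invariant generator as a parameter. This raises the question of how close to the optimum a better generator could bring it.

Some incompleteness is expected, because dGL can express arbitrary programs. That observation says little about the control models for which the framework is intended. This paper therefore fixes the program to be one of the simplest benchmarks of [1]. In *Infinite Track*, a vehicle picks one of four compass directions and drives until the environment lets it pick again, which happens within a bounded time. It must stay on a track forever. Its position is never reset, and its choices have no guards.

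We set speed and latency to 1 and vary the track. For the strongest results we also replace the velocity $(0,-1)$ by $(-1,-1)$, which gives the *tilted* vehicle. The results are as follows.

1. For the original vehicle, there is a simple polygon on which almost every position is winning and **every quantifier-free envelope is empty**. Other tracks force exponential size, and one symbolic track parameter makes winning undecidable (Section 4).
2. For the tilted vehicle on open tracks with segment and point obstacles, winning is **undecidable in the plane**, without parameters. No terminating algorithm guarantees a fixed fraction of the winning area. Quantifier-free envelopes achieving such a fraction obey no computable size bound, even when nearly optimal ones exist (Section 5).
3. For the original vehicle and axis-parallel walls, which include the track shape in [1], optimal quantifier-free synthesis is always possible (Section 6).

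The earlier undecidability results that we know for constant-rate motion need at least three dimensions or additional discrete structure (Section 7).

## 2 Differential Game Logic and Track Games

A dGL game is played by the controller, Angel, against the environment, Demon. Angel resolves choices $\cup$. Demon chooses the duration of $\{\dots\}^d$ and the number of repetitions of $(\dots)^\times$. The formula $\langle\alpha\rangle\phi$ holds in the states from which Angel can win $\alpha$ with goal $\phi$.

A set is *semilinear* if it is a Boolean combination of linear inequalities with rational coefficients. Semilinear sets are effectively closed under first-order definitions in linear arithmetic.

**Definition 2.1 (Track game).** A *vehicle* is a finite set $D\subset\mathbb Q^2$ of velocities. A *track* is a bounded semilinear set $K\subset\mathbb R^2$. Model 1 shows the game $\alpha_D=\beta^\times$ and its goal.

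**Model 1.** Track game

| | | |
|---|---|---|
| choice | 1 | $\big\langle\big(\ \bigcup_{d\in D}(v_x:=d_1;\ v_y:=d_2)\,;$ |
| plant | 2 | $t:=0;\ \{x'=v_x,\ y'=v_y,\ t'=1\ \&\ t\le1\}^d\ \big)^\times\big\rangle$ |
| safe | 3 | $(x,y)\in K$ |

Write $\mathbf e=(1,0)$, $\mathbf n=(0,1)$ and $\mathbf s=(-1,-1)$. The *compass vehicle* of [1] is $\{\mathbf e,-\mathbf e,\mathbf n,-\mathbf n\}$. The *tilted vehicle* is $\{\mathbf e,-\mathbf e,\mathbf n,\mathbf s\}$.

A subvalue map $S$ assigns a formula to every subgame. By an *envelope* we mean an inductive Angelic subvalue map compatible with the goal [1, Section 6]. Let $a$ label the whole loop. The inductive conditions imply

$$\models S(a)\to (x,y)\in K\ \wedge\ \langle\beta\rangle S(a). \tag{1}$$

Conversely, a formula satisfying (1) extends to an envelope: give each subgame of the loop-free body its exact winning region for finishing the body in $S(a)$.

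We call $S(a)$ the *loop subvalue*. An envelope *covers* the positions $(x,y)$ of the states satisfying $S(a)$. It is *empty* if it covers nothing. It is *quantifier-free* if its subvalues are Boolean combinations of polynomial inequalities, as in [1, Section 8].

**Definition 2.2 (Invariant).** The *move* $d\in D$ from a position $p$ is the closed segment $[p,p+d]$. A set $J\subseteq K$ is an *invariant* if every point of $J$ has a move contained in $J$. The union $W$ of all invariants is itself an invariant, called the *winning region*.

The whole segment matters because Demon can stop the vehicle anywhere on it.

**Lemma 2.3 (Envelopes and invariants).**

(a) *Angel wins exactly from the states whose position is in $W$.*

(b) *Let $S$ be an envelope and $\sigma\models S(a)$. Let $J$ contain the positions $p$ such that, for some $d\in D$, the formula $S(a)$ holds after changing $\sigma$ to have position $p$, velocity $d$ and $t=0$. Then $J$ is an invariant containing the position of $\sigma$.*

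(c) *Every semilinear invariant is the loop subvalue of a quantifier-free envelope.*

## 3 Overview

All the lower bounds use one observation. Suppose that a horizontal cross-section of the track is an open segment of length exactly 2. Every point except the midpoint has a move inside this segment, namely toward the midpoint. At the midpoint, both horizontal moves hit a wall. Moreover, every horizontal move inside the segment contains the midpoint, so Demon can stop there. Thus the segment can be used safely exactly when its midpoint has a safe move in another direction.

**Iterating a function (Section 4).** For the compass vehicle, that other move is vertical. If it lies in another cross-section of length 2, Demon can force the next turn as well. With the horizontal midpoints on the diagonal and the vertical midpoints on the graph of a function $f$, he forces the sequence

$$(u,u)\to(u,f(u))\to(f(u),f(u))\to\cdots.$$

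This is the cobweb diagram of $f$. As an example, take

$$f_\star(u)=\begin{cases}2u+\tfrac12,&0<u<\tfrac14,\\[2pt] \tfrac{4u-1}{6},&\tfrac14<u<1.\end{cases}$$

The resulting track $K_\star$ is the interior of the simple polygon with consecutive vertices

$$\begin{gathered}(-1,0),\ (0,0),\ (0,-\tfrac12),\ (\tfrac14,0),\ (\tfrac14,-1),\ (1,-\tfrac12),\ (1,0),\\ (2,1),\ (1,1),\ (1,\tfrac32),\ (\tfrac14,1),\ (\tfrac14,2),\ (0,\tfrac32),\ (0,1).\end{gathered}$$

In logarithmic coordinates, $f_\star$ is an irrational rotation, of the kind studied by Boshernitzan [14]. The diagonal positions that lose are those whose orbit reaches $\frac14$. They are countable but dense, and every other orbit is dense too. A nonempty envelope would have to separate two dense sets.

**Solving equations (Section 5).** For the tilted vehicle, a midpoint has two exits on different lines, so Demon must defeat *both*. Each exit can cross several further segments, and Demon needs only *one* of them. Slanting the walls rescales the vehicle's offset between successive segments. These three operations suffice to simulate a counter machine. A long one-way shaft then makes almost the entire area of the track depend on the machine's answer.

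All proofs are in Appendix A.

## 4 Cobweb Tracks

This section concerns the compass vehicle.

### 4.1 Track Construction

**Definition 4.1 (Cobweb track).** Let $f$ be a partial map from $(0,1)$ to $(0,1)$ without fixed points. Put

$$H_u=(u-1,u+1)\times\{u\},\qquad V_u=\{u\}\times(f(u)-1,f(u)+1),$$

$$K_f=\bigcup_{0<u<1}H_u\ \cup\bigcup_{u\in\operatorname{dom}f}V_u.$$

A set $A\subseteq\operatorname{dom}f$ is *$f$-closed* if $f(A)\subseteq A$.

The set $K_f$ is a track whenever the graph of $f$ is semilinear. In particular, $K_\star=K_{f_\star}$.

**Lemma 4.2 (Cobweb correspondence).** *If $A$ is $f$-closed, then $\bigcup_{u\in A}(H_u\cup V_u)$ is an invariant of $K_f$. If $J$ is a nonempty invariant of $K_f$, then $\{u\in(0,1):(u,u)\in J\}$ is nonempty and $f$-closed. Hence, for $0<u<1$, the position $(u,u)$ is winning exactly when all iterates of $f$ are defined at $u$.*

### 4.2 A Polygon without Quantifier-Free Envelopes

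**Theorem 4.3 (Only empty envelopes).** *On $K_\star$, the compass vehicle wins from every position outside a countable union of segments. Nevertheless, every envelope whose loop subvalue defines a finite Boolean combination of open sets is empty. In particular, every quantifier-free envelope is empty.*

No invariant generator therefore lets the framework of [1] cover even one position of $K_\star$. Adding exponentials, trigonometric functions or continuous neural networks to the term language does not help.

*Remark 1.* Controlling the vehicle is easy. It can head toward the midpoint of its current segment $H_u$ or $V_u$, and change axis whenever it is stopped there. This piecewise linear controller remembers only the axis, and it wins from almost every position.

### 4.3 Size and Symbolic Parameters

Other choices of $f$ give two more limits for the same vehicle. The second concerns symbolic parameters, such as the one on which the track in [1] depends.

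**Corollary 4.4 (Exponential size).** *For every $N\ge2$, there is a track described by $O(\log N)$ bits on which a quantifier-free envelope covers almost every position, but in every nonempty quantifier-free envelope the degrees of the polynomials in the loop subvalue sum to at least $(N-1)/4$.*

**Corollary 4.5 (One parameter).** *Given a rational position $p$ and a family of bounded safe sets defined by a linear formula in $x,y,R$, it is undecidable whether the compass vehicle wins from $p$ for all $R\in(0,1)$.*

## 5 Tracks that Solve Equations

This section concerns the tilted vehicle and uses no symbolic parameters.

### 5.1 Scaling Systems

Let $I=[0,1]$. Predicates on $I$ are taken to be false outside $I$.

**Definition 5.1 (Scaling system).** A *scaling system* consists of finitely many predicates $X_i$ on $I$. One of them, the *seed* $X_o$, has the equation $X_o(u)\Leftrightarrow u=1$. Every other predicate has an equation $X_i(u)\Leftrightarrow\Phi_i(u)$. Here $\Phi_i$ is built with $\wedge$, $\vee$ and *false* from atoms $X_j(\lambda u)$ with rational $\lambda>0$. One predicate is designated as the *output*.

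The system denotes its least solution. A *certificate* is a family of sets $Z_i\subseteq I$ that satisfies all the implications from right to left.

True instances will correspond to losing positions. A certificate contains the least solution, so it certifies that the instances outside it are false.

*Example 5.2.* The equation $P(u)\Leftrightarrow X_o(u)\vee P(2u)$ defines $\{1,\frac12,\frac14,\dots\}$. Interpreting $P$ as $I\setminus\{\frac13,\frac23\}$ and $X_o$ as $\{1\}$ gives a certificate that $P(\frac13)$ is false.

The geometry needs a normal form in which each predicate looks upward and downward.

**Definition 5.3 (Layered system).** A *layered system* has predicates $X_1,\dots,X_m$ and output $X_m$. Each index $i$ has a slope $\kappa_i\in\mathbb Q$, sets $U_i\subseteq\{i+1,\dots,m\}$ and $L_i\subseteq\{1,\dots,i-1\}$, and conditions

$$\mathrm{Up}_i(u)=\bigvee_{j\in U_i}X_j(\kappa_iu),\qquad \mathrm{Down}_i(u)=\bigvee_{j\in L_i}X_j((1-\kappa_i)u).$$

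Either condition may instead be *blocked*, which means that it is constantly true and its index set is empty. The equation for $i\ne o$ is $X_i(u)\Leftrightarrow\mathrm{Up}_i(u)\wedge\mathrm{Down}_i(u)$. The seed keeps its equation. It has $\kappa_o=\frac12$ and $U_o=L_o=\emptyset$, and neither of its conditions is blocked.

**Lemma 5.4 (Layering).** *Every scaling system can effectively be turned into a layered system with the same output. A semilinear certificate of the former extends to one of the latter with the same output set.*

### 5.2 Track Construction

Fix a layered system and a rational depth $h\ge5$. The track consists of a *room* $\Omega$ and a *shaft* $\Sigma$, with finitely many obstacles removed:

$$\Omega=(-5,5)^2\setminus\big([0.6,5)\times(-5,-0.1]\big),\qquad \Sigma=(0.8,0.9)\times(-h,-0.1].$$

**Bars.** Set

$$\eta=\frac1{200m^2},\qquad w=\frac{\eta}{10},\qquad \varepsilon=\frac{w}{\max_i\max\{1,|\kappa_i|,|1-\kappa_i|\}},\qquad x_i=mi\eta,\qquad y_i=i\eta.$$

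The instance $X_i(u)$ is represented by the point

$$\mu_i(u)=(x_i+\kappa_i\varepsilon u,\ y_i+\varepsilon u).$$

Let $C_i(u)$ be the open horizontal segment of length 2 with midpoint $\mu_i(u)$. *Bar $i$* is the union of the $C_i(u)$ over $u\in I$.

**Gates.** Write $z=x-y$, a quantity that is constant along $\mathbf s$. For a closed interval or single point $E$, and a number $g$ with $|g|<0.01$, define:

- the *$\mathbf n$-gate* with range $E$ and level $g$ as $\{(x,y):x\in E,\ y=g+1\}$;
- the *$\mathbf s$-gate* with range $E$ and level $g$ as $\{(x,y):z\in E,\ y=g-1\}$.

Gates act from one move away. From a point with $|y|<0.01$, the move $\mathbf n$ hits the first gate exactly when $x\in E$ and $y\ge g$. The move $\mathbf s$ hits the second exactly when $z\in E$ and $y\le g$.

A level is *just above* bar $j$ if it lies in $(y_j+2w,y_j+3w)$. It is *just below* bar $j$ if it lies in $(y_j-3w,y_j-2w)$.

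**Definition 5.5 (Track of a layered system).** Remove from $\Omega\cup\Sigma$ the *walls* $\mu_i(I)\pm\mathbf e$ for all $i$, the *seed point* $\mu_o(1)$, and the following gates, with pairwise distinct rational levels.

| Gate | Range | Level |
|---|---|---|
| $\mathbf n$-gate $(i,i)$ | $[x_i-w,\ x_i+w]$ | just below bar $i$ if $\mathrm{Up}_i$ is blocked, otherwise just above |
| $\mathbf s$-gate $(i,i)$ | $[x_i-y_i-w,\ x_i-y_i+w]$ | just above bar $i$ if $\mathrm{Down}_i$ is blocked, otherwise just below |
| $\mathbf s$-gate $(i,j)$ for $j\in U_i$ | $\{x_i-y_j\}$ | just above bar $j$ |
| $\mathbf n$-gate $(i,j)$ for $j\in L_i$ | $\{x_i-y_i+y_j\}$ | just below bar $j$ |
| shaft $\mathbf n$-gate | $[0.8,\ 0.9]$ | just below bar $m$ |

The result is a bounded open track $K$. Its *query points* are $\pi(u)=(0.85,\ y_m+\varepsilon u)$ for $u\in I$.

**Theorem 5.6 (Realization).** *The track of a layered system has the following properties.*

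(a) *If $X_m(u)$ holds, then $\pi(u)\notin W$ and $W\cap\Sigma=\emptyset$.*

(b) *For every certificate $Z$, there is an invariant $J_Z$ containing $\pi(u)$ for all $u\in I\setminus Z_m$. It contains $\Sigma$ if $Z_m=\emptyset$. It is semilinear if $Z$ is.*

### 5.3 Undecidability and Inapproximability

Write $|\cdot|$ for area, and fix a rational $\rho$ with $0<\rho<\frac12$. Call a track *generous* if it has a semilinear invariant of area at least $(1-\rho)|K|$. By Lemma 2.3(c), a generous track has a quantifier-free envelope covering that much area.

**Theorem 5.7 (No approximation guarantee).** *Consider the tilted vehicle on open tracks, where obstacles may be segments and points.*

(a) *There is a fixed track whose set of rational winning positions is $\Pi^0_1$-complete.*

(b) *No algorithm that terminates on all tracks accepts every generous track and rejects every track with $|W|\le\rho|K|$.*

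(c) *There is no computable function $B$ such that every generous track described by $\ell$ symbols has a quantifier-free envelope that covers area at least $\rho|W|$ with a loop subvalue of at most $B(\ell)$ symbols. Hence no algorithm that terminates on all tracks returns a quantifier-free envelope covering area at least $\rho|W|$ on every generous track.*

*Remark 2.* Theorems 4.3 and 5.7 give different obstructions. In the first, the subvalue language cannot express any nonempty envelope. In the second, a linear loop subvalue covers almost the whole track, but no computable time budget suffices to find even a poor approximation.

## 6 Optimal Solutions for Rectilinear Tracks

The slanted walls in Section 4 are necessary. A *cell* of an axis-parallel grid is a vertex, an open edge or an open rectangle of that grid.

**Theorem 6.1 (Rectilinear tracks).** *Let the track be a Boolean combination of comparisons of $x$ with rationals $a_1,\dots,a_k$ and of $y$ with rationals $b_1,\dots,b_k$. For the compass vehicle, $W$ is a union of cells of the grid with lines $x\in\{a_i,a_i\pm1\}$ and $y\in\{b_j,b_j\pm1\}$. It is computable in polynomial time and is the loop subvalue of a quantifier-free envelope.*

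On these tracks, an invariant generator can therefore always supply the exact winning region. By Theorem 4.3, six slanted edges suffice to leave it with no nonempty quantifier-free invariant at all.

## 7 Related Work

The results concern the representation and synthesis framework of [1]. That framework generalizes CESAR [3] and has since been combined with language models that propose subvalues [4]. Our lower bounds apply however the subvalues are proposed.

- *Piecewise-constant derivative systems* have decidable reachability in the plane and undecidable reachability in three dimensions [5]. Several planar extensions are equivalent to one-dimensional piecewise affine maps, or become undecidable with additional discrete structure [6, 7]. Simulating such a map by planar motion is an idea from this literature. In Lemma 4.2, the turns are forced by the latency and the walls alone, since every velocity is available everywhere.
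- *Constant-rate multi-mode systems* are the closest model. There, the controller chooses the durations. Convex safe sets admit polynomial-time algorithms [8]. Krishna et al. [9] prove reach-avoid undecidable for general polyhedral obstacles, in a dimension that grows with the simulated machine. They prove it decidable in every dimension when the obstacles are closed polytopes. Bhave et al. [10] obtain hardness results with dwell times and uncertain rates, with the dimension part of the input. Theorem 5.7 shows that safety under adversarial durations is undecidable and inapproximable with closed obstacles, two dimensions and four fixed velocities.
- *Minkowski games* [11] also let one player choose a set of displacements and the other choose a member. Their undecidability proof uses a combined safety and reachability objective, and one dimension for each machine state.
- *Sampled control* of rectangular hybrid automata is decidable for a given sampling period [12], and Theorem 6.1 is in that spirit. An unknown period causes undecidability for timed automata [13]. Corollary 4.5 borrows the idea of letting a parameter set the available precision.
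- *Limits of invariant synthesis* are known for discrete programs. Fijalkow et al. [15] show that an orbit's closure can prevent a semialgebraic invariant from separating it from a target. Theorem 4.3 uses this density obstruction to exclude all initial states at once. Monniaux [16] proves that the existence of polyhedral invariants is undecidable for programs with polynomial guards. As in his proof, a finite machine run supplies our certificates.
- *Counter encodings* by prime powers go back to Minsky [17]. Storing reciprocals of such powers in real variables, and letting a player challenge a zero test, is standard in weighted timed games [18]. The new step here is Theorem 5.6, which implements these tests in the shape of a planar safe set.

## 8 Conclusion and Future Work

Quantifier-free envelope synthesis can be made optimal for the compass vehicle on rectilinear tracks. On general polygons, it can be forced to return nothing although almost every position wins. After one velocity is tilted and thin obstacles are allowed, it has no terminating approximation algorithm even on tracks with good quantifier-free envelopes.

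The constructions rely on open cross-sections of length exactly 2, so they do not exclude guarantees under a robustness margin. This paper also does not settle decidability for three velocities, or for the compass vehicle on general tracks without parameters. By Lemma 4.2, the latter problem includes termination of partial piecewise affine maps of an interval that have no fixed points.

## A Proofs

We use quantifier elimination and decidability for first-order real arithmetic [19].

### A.1 Envelopes and Invariants

**Proof of Lemma 2.3.** Call a set $Y$ of states *stable* if its positions lie in $K$ and $Y\subseteq\langle\beta\rangle Y$. By the semantics of Demon loops, Angel's winning states form the largest stable set. By (1), loop subvalues are stable.

Fix a stable set $Y$ and $\sigma\in Y$. Write $(p,v,\tau)$ for the state with position $p$, velocity $v$ and clock $\tau$ that otherwise agrees with $\sigma$. For every $(p,v,\tau_0)\in Y$, stability gives a $d\in D$ with

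$$(p+\tau d,\ d,\ \tau)\in Y\quad\text{for all }\tau\in[0,1].$$

Let $J=\{p:(p,d,0)\in Y\text{ for some }d\in D\}$. Taking $\tau=0$ shows that $J$ contains the position of every state $(p,v,\tau_0)\in Y$, including $\sigma$. Taking all $\tau$ then shows that $J$ is an invariant. This proves (b) and one inclusion in (a).

Conversely, the states with position in a given invariant form a stable set. This proves the other inclusion. If the invariant is semilinear, extend it to an envelope as described after (1). The exact winning regions in the body are first-order definable, so quantifier elimination gives (c). ∎

Parts (a) and (b) hold for arbitrary sets $K$.

### A.2 Cobweb Tracks

**Proof of Lemma 4.2.** Let $A$ be $f$-closed and $u\in A$. Every point of $H_u$ or $V_u$ other than the midpoint has a move inside that segment. The midpoint $(u,u)$ of $H_u$ lies on $V_u$. The midpoint $(u,f(u))$ of $V_u$ lies on $H_{f(u)}$. Since $f(u)\ne u$, neither is the midpoint of its second segment. This proves the first claim.

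For the second, note that the horizontal section of $K_f$ at a height $u\in(0,1)$ is exactly $H_u$. At every other height, the section has its abscissae in $(0,1)$ and contains no move. Likewise, the vertical section at $u\in\operatorname{dom}f$ is exactly $V_u$, and other vertical sections contain no move. So every move inside $K_f$ lies in some $H_u$ or $V_u$, and it contains the midpoint of that segment.

Let $J$ be an invariant. If $(u,u)\in J$ with $0<u<1$, its move in $J$ must be vertical. Hence $u\in\operatorname{dom}f$ and $(u,f(u))\in J$. If $(u,f(u))\in J$, its move in $J$ must be horizontal, so $(f(u),f(u))\in J$. The diagonal set is therefore $f$-closed. A nonempty $J$ contains a move, hence a midpoint, hence a diagonal midpoint.

The last assertion follows because the points with an infinite orbit form the largest $f$-closed set. ∎

**Proof of Theorem 4.3.** Put $\theta=\log_3(2u+1)$ and $\gamma=\log_32$, which is irrational. The two branches of $f_\star$ multiply $2u+1$ by $2$ and by $\frac23$. Thus $f_\star$ acts as $\theta\mapsto\theta+\gamma\bmod1$, and it is undefined exactly where the result would be $0$.

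The points with a finite orbit form the set $E$ given by $\theta\equiv-k\gamma\pmod 1$ for $k\ge1$. This set is countable and dense. Its complement is $f_\star$-closed. By Lemma 4.2, every position outside the segments $H_u$ and $V_u$ with $u\in E$ is winning.

Suppose an envelope of the stated kind is nonempty. Take $J$ from Lemma 2.3(b), and let $A=\{u\in(0,1):(u,u)\in J\}$. By Lemma 4.2, $A$ is nonempty and $f_\star$-closed. It therefore contains a dense orbit and avoids $E$. So every point of $(0,1)$ is a boundary point of $A$.

On the other hand, $A$ is a union of four preimages of the loop subvalue under affine maps on $(0,1)$. It is thus a finite Boolean combination of open sets. The boundary of such a combination lies in a finite union of boundaries of open sets, and so is nowhere dense. This is a contradiction. ∎

**Proof of Corollary 4.4.** Let $f(u)=u+\frac1N\bmod1$, undefined at $1-\frac1N$. The set $(0,1)\setminus\frac1N\mathbb Z$ is $f$-closed and semilinear. Lemmas 4.2 and 2.3(c) give an envelope covering almost all of $K_f$.

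Given a nonempty quantifier-free envelope, form $A$ as in the preceding proof. It contains no multiple of $\frac1N$, and it contains some $u_k\in(\frac{k-1}N,\frac kN)$ for every $k=1,\dots,N$. If the degrees in the loop subvalue sum to $\Delta$, then $A$ is defined by the signs of nonzero univariate polynomials with at most $4\Delta$ roots in total. Membership in $A$ changes on each of the disjoint intervals $[u_k,\frac kN]$ for $k<N$. Each of them contains a root, so $4\Delta\ge N-1$. ∎

**Proof of Corollary 4.5.** Consider finite-state machines that act on a queue over $\{0,\dots,b-1\}$, where $b\ge2$. One step, in state $q$, removes the first letter $c$, appends a letter $c'$ and enters a state $q'$, both determined by $(q,c)$.

From a Turing machine $M$ one can compute such a machine that halts from $(q_0,0^k)$ for some $k\ge1$ exactly when $M$ halts on empty input. This is the usual circular-tape simulation. The machine marks the first cell and simulates one step of $M$ per revolution, holding one letter in its finite control. It idles forever if space runs out.

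Encode a queue $c_1\dots c_k$ by $u=\sum_i c_ib^{-i}$. Define a partial map on pairs of a control state and a number $u\in[0,1)$:

- $(\mathit{start},u)\mapsto(\mathit{check},R)$.
- $(\mathit{check},u)$ goes to $(\mathit{check},bu)$ if $u<\frac1b$, to $(q_0,0)$ if $u=\frac1b$, and to itself otherwise.
- For non-halting $q$ and $\frac cb\le u<\frac{c+1}b$, put $(q,u)\mapsto(q',\,bu-c+c'R)$ whenever this number is in $[0,1)$.

If $R=b^{-k}$, the orbit of $(\mathit{start},0)$ simulates the machine on a queue of length $k$. For any other $R\in(0,1)$, it stays in *check* forever.

Add a bit to the control state that flips at every step, which removes all fixed points. Number the resulting states $1,\dots,r$, and identify $(q,u)$ with $(q+u)/(r+1)$. This gives maps $f_R$ whose graphs, and hence whose cobweb tracks, are defined by a single linear formula with parameter $R$. By Lemma 4.2, the diagonal point of the initial pair is winning for all $R$ exactly when $M$ does not halt. ∎

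### A.3 Realizing Scaling Systems

**Proof of Lemma 5.4.** Introduce predicates for subformulas so that each non-seed equation has the form $X_i(u)\Leftrightarrow\Phi(u)\wedge\Psi(u)$, with $\Phi$ and $\Psi$ possibly empty disjunctions of atoms. A single disjunction can be written twice. Give all these predicates slope $\frac12$.

Replace each occurrence of an atom $X_j(\lambda u)$ by $Y(u/2)$, where $Y$ is a fresh *relay* with equation $Y(u)\Leftrightarrow X_j(2\lambda u)$.

- A relay for $\Phi$ is placed above all non-relay predicates. It has Up blocked, $L=\{j\}$ and slope $1-2\lambda$.
- A relay for $\Psi$ is placed below all non-relay predicates. It has Down blocked, $U=\{j\}$ and slope $2\lambda$.

Finally, add a topmost relay of the first kind with slope $0$ that copies the output. All new predicates abbreviate formulas in the old ones. So the least solution is preserved, and a semilinear certificate extends by evaluating those formulas. ∎

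The next lemma says that gates with different labels do not interfere. A *diagonal* is a line of constant $z$.

**Lemma A.1 (Separation).** *For $j\le i$, a vertical line with $x$ within $2w$ of $x_i-y_i+y_j$ can meet only the $\mathbf n$-gate $(i,j)$ among the obstacles. For $j\ge i$, a diagonal with $z$ within $2w$ of $x_i-y_j$ can meet only the $\mathbf s$-gate $(i,j)$. The one exception is the seed point, which can be met when $i=j=o$.*

*Proof.* We have $x_i-y_i+y_j=(mi-(i-j))\eta$ with $0\le i-j<m$. We also have $x_i-y_j=(mi-j)\eta$ with $1\le j\le m$. In each family, distinct pairs give distinct multiples of $\eta=10w$. The range of each labeled gate is within $w$ of its multiple. The $x$ and $z$ coordinates of the seed point are within $w$ of the multiples for $(o,o)$.

The vertical lines in question have $|x|<0.01$, while the walls, the $\mathbf s$-gates and the shaft gate have $|x|\ge0.8$. The diagonals in question have $|z|<0.01$, while the walls and all $\mathbf n$-gates have $|z|>0.09$. ∎

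**Proof of Theorem 5.6(a).** A horizontal move from a point of $C_j(u)$ contains either $\mu_j(u)$ or a point of a wall. This gives the following fact.

$(*)$ If $\mu_j(u)\notin W$, and the moves $\mathbf n$ and $\mathbf s$ from $p\in C_j(u)$ both leave $K$, then $p\notin W$.

We show that $X_i(u)$ implies $\mu_i(u)\notin W$. The right sides of the equations are finite, so every true instance appears at a finite stage of the least-fixpoint iteration. We use induction on that stage.

The seed point is not in $K$. For any other true instance, both horizontal moves from $\mu_i(u)$ hit walls. Two moves remain.

*The move $\mathbf n$.* If $\mathrm{Up}_i$ is blocked, it hits the $\mathbf n$-gate $(i,i)$. Otherwise, $X_j(\kappa_iu)$ holds at an earlier stage for some $j\in U_i$. The move contains

$$p=(x_i+\kappa_i\varepsilon u,\ y_j+\kappa_i\varepsilon u)\in C_j(\kappa_iu).$$

From $p$, the move $\mathbf n$ hits the $\mathbf n$-gate $(i,i)$, whose level is below bar $j$. The move $\mathbf s$ hits the $\mathbf s$-gate $(i,j)$. By induction and $(*)$, $p\notin W$.

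*The move $\mathbf s$.* If $\mathrm{Down}_i$ is blocked, it hits the $\mathbf s$-gate $(i,i)$. Otherwise, $X_j((1-\kappa_i)u)$ holds at an earlier stage for some $j\in L_i$. The move contains

$$p=(x_i-y_i+y_j,\ y_j+(1-\kappa_i)\varepsilon u)\in C_j((1-\kappa_i)u).$$

From $p$, the move $\mathbf s$ hits the $\mathbf s$-gate $(i,i)$, whose level is above bar $j$. The move $\mathbf n$ hits the $\mathbf n$-gate $(i,j)$. Again $p\notin W$.

Thus $\mu_i(u)$ has no move inside $W$, which completes the induction.

Now suppose $X_m(u)$ holds, and let $0.8<x<0.9$. From $p_x=(x,y_m+\varepsilon u)\in C_m(u)$, the move $\mathbf n$ hits the shaft gate. The move $\mathbf s$ reaches abscissa $0.65$ below height $-0.1$, which is outside $K$. By $(*)$, $p_x\notin W$. In particular, $\pi(u)\notin W$.

From a point of $\Sigma$, every move except $\mathbf n$ leaves $K$. If $W$ contained a shaft point with abscissa $x$, then repeating this move would show that $W$ contains $(x,-0.1)$, and then the segment up to $(x,0.9)$. That segment contains $p_x$, a contradiction. ∎

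**Proof of Theorem 5.6(b).** For $J\subseteq K$, let $J^+$ consist of $J$ and all points $p$ for which some $d\in D$ and $\tau\ge0$ satisfy

$$[p,\ p+(\tau+1)d]\subseteq K\qquad\text{and}\qquad[p+\tau d,\ p+(\tau+1)d]\subseteq J.$$

The entire first segment then lies in $J^+$. So every point of $J^+\setminus J$ has a move inside $J^+$.

Let $F$ be the union of the maximal horizontal intervals in $K$ that have length greater than 2. Every point of $F$ has a move inside $F$. Define

$$C=\bigcup_i\ \bigcup_{u\in I\setminus Z_i}C_i(u),\qquad J_0=F^{++}\cup C,\qquad J_Z=J_0^+.$$

We have $C\subseteq K$, because the only obstacle inside a bar is the seed point and $1\in Z_o$. The set $J_Z$ contains the required query points. If $Z$ is semilinear, then $J_Z$ is first-order definable in linear arithmetic and hence semilinear.

Every point of a segment $C_i(u)\subseteq C$, except its midpoint, has a move inside that segment. To prove that $J_Z$ is an invariant, it therefore remains to find a move for each of these midpoints.

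*Step 1: every point of $K\cap\Omega$ outside the bars lies in $F^{++}$.* Each horizontal line meets at most one bar or one gate. At the height of a bar, the two intervals outside its walls are longer than 2. So are the intervals on both sides of an $\mathbf n$-gate, the interval to the left of an $\mathbf s$-gate, and every obstacle-free section of $\Omega$.

The only remaining points lie between an $\mathbf s$-gate and the line $x=0.6$. Let $p$ be such a point with $x\ge-\frac12$. It has $z>0.49$, while the only obstacles at or below its height are $\mathbf s$-gates, which have $|z|<0.01$. Hence $[p,p+2\mathbf s]\subseteq K$. The last unit of this segment is below all obstacles and lies in $F$, so $p\in F^+$.

If $x<-\frac12$, drive east to $x=\frac12$. The last unit lies in $F^+$, so $p\in F^{++}$.

*Step 2: clear points lie in $F^+$.* Call a point $p$ of a bar *clear* if it has $|x|<0.01$ and its vertical line or its diagonal meets no obstacle. Then $[p,p+3\mathbf n]$ or $[p,p+3\mathbf s]$ lies in $K$. The last unit of that segment is above or below all obstacles, and so lies in $F$.

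*Step 3: midpoints have moves.* Let $u\in I\setminus Z_i$. Since $Z$ is a certificate, $\mathrm{Up}_i(u)$ or $\mathrm{Down}_i(u)$ is false under $Z$. For $i=o$, both are false by definition. In that case $u\ne1$ and $\kappa_o=\frac12$, so neither the vertical line nor the diagonal through $\mu_o(u)$ meets the seed point.

Suppose $\mathrm{Up}_i(u)$ is false, so that it is not blocked. Let $q$ be the point above $\mu_i(u)$ at height $y_i+2w$. By Lemma A.1, this vertical line meets only the $\mathbf n$-gate $(i,i)$, which lies above $q+\mathbf n$. Hence $[\mu_i(u),q+\mathbf n]\subseteq K\cap\Omega$.

Take $p\in[q,q+\mathbf n]$. If it is outside the bars, Step 1 puts it in $J_0$. Otherwise it lies in a bar $j>i$, and its $z$ coordinate is within $2w$ of $x_i-y_j$. By Lemma A.1, there are two cases.

- The point $p$ is clear, so $p\in J_0$ by Step 2.
- We have $j\in U_i$ and $z=x_i-y_j$. Then $p$ has height $y_j+\kappa_i\varepsilon u$, so $p\in C_j(\kappa_iu)$. Since $\mathrm{Up}_i(u)$ is false, $\kappa_iu\notin Z_j$ and $p\in C$.

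Thus $[q,q+\mathbf n]\subseteq J_0$, and the move $\mathbf n$ from $\mu_i(u)$ lies in $J_Z$.

Suppose instead that $\mathrm{Down}_i(u)$ is false. Let $q$ be the point at height $y_i-2w$ on the diagonal through $\mu_i(u)$. This diagonal meets only the $\mathbf s$-gate $(i,i)$, which lies below $q+\mathbf s$. Hence $[\mu_i(u),q+\mathbf s]\subseteq K\cap\Omega$.

A point $p\in[q,q+\mathbf s]$ is either covered by Step 1 or lies in a bar $j<i$, with $x$ within $2w$ of $x_i-y_i+y_j$. In the latter case, Lemma A.1 shows that $p$ is clear unless $j\in L_i$ and $x=x_i-y_i+y_j$. If these two conditions hold, then $p\in C_j((1-\kappa_i)u)\subseteq C$. So the move $\mathbf s$ from $\mu_i(u)$ lies in $J_Z$.

*Step 4: the shaft.* Suppose $Z_m=\emptyset$, so that bar $m$ lies in $C$. For $p\in\Sigma$, let $q$ be the point above it at height $y_m-3w$. The only obstacle on this vertical line is the shaft gate, which lies above $q+\mathbf n$. The segment $[q,q+\mathbf n]$ meets no bar except bar $m$, so Step 1 shows that it lies in $J_0$. Therefore $p\in J_Z$. ∎

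### A.4 Undecidability and Inapproximability

We use deterministic two-counter machines with two halting states, *crash* and *park*. An instruction either increments a counter, or tests a counter for zero and decrements it if it is positive. Two standard facts are needed [17, 20].

- **(M1)** For some fixed machine, the set of $k$ such that it crashes from counter values $(k,0)$ is $\Sigma^0_1$-complete.
- **(M2)** No algorithm terminates on all machines, accepts those that park from $(0,0)$, and rejects those that crash from $(0,0)$.

Encode counter values $(k,l)$ by the *code* $2^{-k}3^{-l}$. The scaling system of a machine contains the seed and the equations

$$P_2(u)\Leftrightarrow X_o(u)\vee P_2(2u),\qquad P_3(u)\Leftrightarrow X_o(u)\vee P_3(3u),\qquad N(u)\Leftrightarrow P_3(u)\vee N(2u).$$

These define the powers of $\frac12$, the powers of $\frac13$, and all codes. There is also a predicate $G_q$ for each machine state $q$:

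| Instruction at $q$ | Right side for $G_q(u)$ |
|---|---|
| increment the first counter and go to $q'$ | $G_{q'}(u/2)$ |
| if the first counter is zero go to $q'$, else decrement it and go to $q''$ | $(P_3(u)\wedge G_{q'}(u))\vee(N(2u)\wedge G_{q''}(2u))$ |
| crash | $N(u)$ |
| park | *false* |

For the second counter, exchange 2 and 3. Let $q_0$ be the initial state.

**Lemma A.2 (Simulation).** *For a code $u$, $G_q(u)$ holds exactly when the machine crashes from $(q,u)$. If the machine parks from $(q_0,1)$, there is a semilinear certificate in which the seed is $\{1\}$ and $G_{q_0}(1)$ is false.*

*Proof.* For a code $u$, $P_3(u)$ holds exactly when the first counter is zero, and $N(2u)$ holds exactly when it is positive. The second counter is symmetric. So at a non-halting configuration, the right side reduces to $G$ at the successor configuration. The first claim follows by induction on the length of the run in one direction, and on the fixpoint stage in the other.

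Suppose the machine parks. Let $\Theta$ consist of all numbers $2^i3^ju\le1$, where $i,j\ge0$ and $u$ is a code visited by the run. This set is finite. Interpret the seed as $\{1\}$. Interpret $P_2$, $P_3$ and $N$ by their true values on $\Theta$, and as true on $I\setminus\Theta$. Interpret $G_q$ as false exactly at the codes visited in state $q$.

Only implications with a false conclusion need checking. For $u\in\Theta$, each of $u$, $2u$ and $3u$ is in $\Theta$ or outside $I$. Hence all atoms for $P_2$, $P_3$ and $N$ at these arguments have their true values. This verifies the implications for those three predicates. At a visited configuration, the right side for $G_q$ is either *false* or reduces to $G$ at the next visited configuration, which is false. ∎

**Proof of Theorem 5.7.** (a) Put $W_0=K$, and let $W_{k+1}$ contain the points that have a move inside $W_k$. These sets are decreasing, semilinear and computable from $k$, and each contains $W$. Their intersection is an invariant, because at each of its points one of the finitely many velocities works for infinitely many $k$. Thus $W=\bigcap_kW_k$. In particular, $W$ is measurable, and membership of rational points is in $\Pi^0_1$.

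Take the machine of (M1) with output $G_{q_0}$, and build its track using Lemma 5.4 and Definition 5.5. Apply Theorem 5.6 with the least solution as the certificate. By Lemma A.2, $\pi(2^{-k})$ is winning exactly when the machine does not crash from $(k,0)$. This proves hardness.

(b) Given a machine, add the output predicate

$$\mathit{Out}(u)\Leftrightarrow X_o(u)\wedge G_{q_0}(u),$$

and build the track with $h=1+1000/\rho$. Then $|\Omega|<100<\rho|\Sigma|$. Consequently $|\Omega|<\rho|K|$ and $|\Sigma|>(1-\rho)|K|$.

If the machine crashes from $(0,0)$, then $\mathit{Out}(1)$ holds. Theorem 5.6(a) gives $W\subseteq\Omega$, so $|W|<\rho|K|$.

If it parks, the certificate of Lemma A.2 extends with $Z_{\mathit{Out}}=\emptyset$. Lemma 5.4 and Theorem 5.6(b) give a semilinear invariant containing $\Sigma$, so the track is generous.

An algorithm as in (b) would therefore contradict (M2).

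(c) Suppose $B$ exists. Given a machine, build the track from (b), and let $\ell$ be its description length. Up to renaming auxiliary variables, there are finitely many quantifier-free formulas $\psi$ with at most $B(\ell)$ symbols. For each one, decide whether it satisfies (1) in place of $S(a)$ and holds in some state with position in $\Sigma$. Both are questions of first-order real arithmetic. Accept if some $\psi$ passes both tests.

If the machine parks, the track is generous and $\Sigma\subseteq W$. The envelope promised by $B$ covers area at least $\rho|W|\ge\rho|\Sigma|>|\Omega|$. It covers a point of $\Sigma$, so the procedure accepts.

If the machine crashes, no point of $\Sigma$ is winning. Every state satisfying a formula with property (1) is winning, so the procedure rejects. This contradicts (M2).

Finally, suppose an algorithm terminates on all tracks and returns such an envelope on the generous ones. Its maximum output length over the finitely many track descriptions of length at most $\ell$ would be a computable bound $B(\ell)$. ∎

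### A.5 Rectilinear Tracks

**Proof of Theorem 6.1.** Let $c$ be a maximal horizontal or vertical interval in $K$, and suppose it contains a closed unit segment of $W$. Every other point of $c$ has a move inside $c$, directed toward that segment. So $W\cup c$ is an invariant, and $c\subseteq W$.

Let $W'$ be the union of the grid cells that meet $W$. Since $K$ is a union of cells, $W'\subseteq K$. Take $p'\in W'$ and a point $p\in W$ in the same cell. By symmetry, assume that $p$ has a horizontal move $d$ inside $W$.

The maximal horizontal interval $E\times\{p_y\}$ of $K$ through $p$ then lies in $W$. Hence $E\times\{p'_y\}\subseteq W'$. The endpoints of $E$ are among the $a_i$, and $p_x$ and $p'_x$ compare in the same way with all $a_i$ and $a_i\pm1$. So the move $d$ from $p'$ stays in $E\times\{p'_y\}$. Thus $W'$ is an invariant, and $W'=W$.

To compute $W$, start with the $O(k^2)$ cells of $K$. Repeatedly delete a cell containing a point that has no move inside the current union. No cell of $W$ is ever deleted, and the final union is an invariant, so it equals $W$. For each deletion test, it suffices to examine one point in every cell of the grid refined by its shifts by $\pm1$. This takes polynomial time. Lemma 2.3(c) supplies the envelope. ∎
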